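# Sharp √log n Truncation Thresholds for Sparse Neighborhood Graphs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Neighborhood Graph (SNG) underlies several graph indexes for approximate nearest neighbor search. Its construction has a relaxation parameter $\alpha$ and a truncation parameter $R$ that caps the out-degree. Ma et al. state a degree bound of $O(n^{2/3+\epsilon})$ on random data and recommend $R\propto\log n/\alpha^2$. We determine how small $R$ can be.

We fix $d\ge2$ and $\alpha>1$, and draw $n$ independent points from a density bounded above and below on a convex body. Each point prunes the whole dataset, no reverse edges are added, and queries are data points. For all but countably many $\alpha$, greedy search has two sharp thresholds. The fraction of entry–query pairs on which it succeeds jumps from $0$ to $1$ at $R=\sqrt{2\kappa\ln n}/d$. Success on every pair begins at $R=\sqrt{2\kappa\ln n/d}$. Here $\kappa$ is a packing density that depends only on $d$ and $\alpha$. For the remaining $\alpha>1$, both transitions still occur at order $\sqrt{\log n}$. We also show that the untruncated degrees are $\Theta(\log n)$, and that a cap of order $\log n$ is necessary to avoid polynomially long search paths.

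## 1 Introduction

Nearest neighbor search asks for the points of a dataset $P\subset\mathbb R^d$ closest to a query. Large systems solve it approximately, using trees, hashing, quantization or graphs. A graph index links each point to a few others and answers a query by walking greedily toward it.

The Sparse Neighborhood Graph of Arya and Mount [1] supplies the edge selection rule of HNSW [12], NSG [6] and DiskANN [8]. A point scans its candidates from near to far and skips those already served by an accepted neighbor. DiskANN relaxes this rule by a factor $\alpha>1$ and stops after $R$ acceptances.

Ma et al. [11] treat the scan as a stochastic process. They state an $O(n^{2/3+\epsilon})$ degree bound and an $O(\log n)$ path-length bound, and propose the rule $R\propto\log n/\alpha^2$. In fixed dimension, a bound of Indyk and Xu [7] already gives degree $O(\log n)$ on random data. So $R=O(\log n)$ suffices, because such a cap removes no edge. To our knowledge, no smaller order was known to suffice for $\alpha>1$.

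There are two natural guesses for the smallest safe cap. One is a constant, which is correct when $\alpha=1$ [1]. The other is $\Theta(\log n)$, the critical mean degree for greedy routing in planar random geometric graphs [14]. Neither is correct here.

When $\alpha>1$, a neighbor prunes only candidates at a comparable distance. A vertex can therefore spend its whole budget on a tiny cluster that spans many scales and lies behind it, as seen from the query. If $\kappa$ such neighbors fit in each unit of log-distance, the $j$-th farthest lies within about $e^{-j/\kappa}$ times the typical point spacing. The cluster then has probability about
$$\prod_{j\le R}e^{-dj/\kappa}\approx e^{-dR^2/(2\kappa)}.$$
A dataset offers $n$ places for such a cluster, and one search passes about $n^{1/d}$ of them. We prove that both comparisons give the correct threshold.

Our contributions, all in the fixed-dimensional model of Section 2, are the following.

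- **Degree and path length.** Without truncation, all degrees and typical greedy path lengths are $\Theta(\log n)$. A cap below a small multiple of $\log n$ forces polynomially long paths (Theorem 1). The upper bounds follow [7], and we supply the lower bounds.
- **Navigability.** The threshold for greedy search to succeed between all pairs of data points is $R=\sqrt{2\kappa\ln n/d}$. Beam search of width $o(\sqrt{\log n})$ does not lower it (Theorem 2).
- **Recall.** The fraction of pairs on which greedy search succeeds jumps from $0$ to $1$ at a cap that is smaller by a factor $\sqrt d$ (Theorem 3).
- **The constant.** Both thresholds are sharp outside a countable set of $\alpha$, and neither depends on the data density. As $\alpha\to\infty$, $\kappa\sim\frac d2\Delta_d(2\alpha)^d$, where $\Delta_d$ is the optimal sphere packing density (Lemma 1).

Sections 2 and 3 set up the model and tools. Sections 4, 5 and 6 prove the three theorems. Section 7 applies them to the choice of $R$, Section 8 reviews related work, and Section 9 concludes.

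## 2 The Search Problem and Sparse Neighborhood Graphs

### 2.1 Problem Formulation

Fix $d\ge2$, $\alpha>1$, a convex body $K\subset\mathbb R^d$, and a probability density $f$ on $K$ with $0<a\le f\le b$. Draw $n$ independent points from $f$ and multiply them by $n^{1/d}$. The resulting dataset $P$ lies in $K_n=n^{1/d}K$ and has intensity $\lambda(x)=f(n^{-1/d}x)\in[a,b]$. Distance ties have probability zero.

Throughout,
$$\ell=\ln n,\qquad \beta=\frac{\alpha}{\alpha-1}.$$
We write $B(x,r)$ for a closed ball, $\omega_d$ for the volume of the unit ball, and $\hat x=x/|x|$. Constants $c,C>0$ may change between lines and depend only on fixed parameters, never on $n$ or $R$. "With high probability" (whp) means with probability $1-o(1)$. A *random pair* $(s,q)$ consists of the first two sample points.

### 2.2 GreedySearch

Given an entry point $s$ and a query $q\in P$, *greedy search* repeatedly moves to the out-neighbor closest to $q$, provided that this reduces the distance to $q$. It is *stuck* at $v\ne q$ if no such move exists.

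A graph is *navigable* if greedy search reaches $q$ from $s$ for all $s,q\in P$. Its *recall* is the fraction of ordered pairs $s\ne q$ for which it does. The expected recall equals the success probability for a random pair.

*Beam search of width $L$* keeps the $L$ points closest to $q$ among those it has seen. It expands the closest unexpanded kept point, and stops when all kept points have been expanded. It begins by following the greedy path, so it succeeds whenever greedy search does.

### 2.3 Sparse Neighborhood Graph Construction

We say that $y$ *blocks* $x$ at $v$ if $|y-v|<|x-v|$ and $\alpha|x-y|\le|x-v|$. By the triangle inequality,
$$y\text{ blocks }x\text{ at }v\quad\Longrightarrow\quad |x-v|\le\beta|y-v|.\tag{1}$$

Each $v\in P$ scans $P\setminus\{v\}$ in order of increasing distance. It accepts every point not blocked by a previously accepted point, and stops after $R$ acceptances. The accepted points form $N_{\rm out}(v)$. This is SNG-Prune of [11] with the full candidate set, as in the degree analysis of that paper. We call the graph $G_R$, and write $G_\infty$ when there is no cap.

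The *reach* $\rho(v)$ is the distance to the $R$-th accepted point, or $\infty$ if there is none.

## 3 Geometric and Probabilistic Framework

**Separated sets.** A set $Y\subset\mathbb R^d\setminus\{0\}$ is *$\alpha$-separated* if
$$|x-y|>\max(|x|,|y|)/\alpha\qquad\text{for all distinct }x,y\in Y.$$
The set $N_{\rm out}(v)-v$ is always $\alpha$-separated. Conversely, if the $R$ points nearest to $v$ form such a set relative to $v$, then they are its out-neighbors.

Two points whose norms differ by a factor greater than $\beta$ always satisfy the separation inequality. Comparing volumes of disjoint balls of radius $t/(2\alpha)$ gives, as in [7],
$$\#\{y\in Y:t\le|y|\le2t\}\le m:=\lceil(4\alpha+1)^d\rceil.\tag{2}$$

**Definition 1 (Half-Space Packing Density).** Let $H$ be an open half-space with $0$ on its boundary. Let $\nu(t)$ be the largest size of an $\alpha$-separated subset of $H\cap\{1\le|x|<e^t\}$. Set
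$$\kappa=\kappa(\alpha)=\lim_{t\to\infty}\frac{\nu(t)}t,\qquad \kappa^+=\lim_{\alpha'\downarrow\alpha}\kappa(\alpha').$$

**Lemma 1 (Properties of $\kappa$).** *Both limits exist and lie in $(0,\infty)$, and*
$$\kappa t\le\nu(t)\le\kappa(t+\ln\beta)\qquad(t>0).$$
*We have $\kappa\le\kappa^+$, with equality for all but countably many $\alpha$. For fixed $d$ and $\alpha\to\infty$, $\kappa\sim\frac d2\Delta_d(2\alpha)^d$.*

The proof is in Appendix A.

**Absence of large empty balls.** Shrinking $K_n$ toward a point $x\in K_n$ shows that
$$\operatorname{Vol}(B(x,t)\cap K_n)\ge ct^d\qquad(t\le\operatorname{diam}K_n).\tag{3}$$
Let $h=C_0\ell^{1/d}$, and let $\mathcal G$ be the event that every point of $K_n$ is within distance $h$ of $P$.

An $h/2$-net of $K_n$ has $O(n)$ points. If $C_0$ is large, (3) shows that the $h/2$-ball around each of them is empty with probability at most $n^{-2}$. Hence $\mathcal G$ holds whp. The same is true for a Poisson process of intensity $\lambda$.

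Define the *gain* of $v$ toward $q$, and a length scale $M$, by
$$g(v,q)=|v-q|-\min_{y\in N_{\rm out}(v)}|y-q|,\qquad M=3hR\beta^R.$$
If $R=O(\sqrt\ell)$, then $M=n^{o(1)}$.

**Lemma 2 (Gain and Reach).** *On $\mathcal G$, the following hold for all distinct $v,q\in P$.*

1. *If $|v-q|\le\rho(v)$, then $g(v,q)\ge|v-q|/\beta$.*
2. *If $|v-q|>\rho(v)\ge8\beta h$, then $g(v,q)\ge\rho(v)/(4\beta)\ge2h$.*
3. *If $M\le\frac12\operatorname{diam}K_n$, then $\rho(v)\le M$.*

*Proof.* Write $\rho=\rho(v)$. Every data point $x\neq v$ within distance $\rho$ of $v$ is accepted or blocked. So some $y\in N_{\rm out}(v)$ has $|y-x|\le|x-v|/\alpha$. Taking $x=q$ proves part 1.

For part 2, take $x$ within $h$ of the point of the segment $[v,q]$ at distance $\rho/2$ from $v$. Then
$$|y-q|\le\frac{\rho/2+h}{\alpha}+h+|v-q|-\frac\rho2 .$$
Hence $g(v,q)\ge\rho/(2\beta)-2h\ge\rho/(4\beta)$.

For part 3, note that $K_n$ contains a segment of length $M$ starting at $v$. Let $r_t$ be the distance to the $t$-th accepted point, with $r_0=0$. Suppose that $t<R$ and $r_t\le3ht\beta^t$. Some data point is within $h$ of the point of the segment at distance $\beta r_t+2h\le M$. By (1), the first $t$ neighbors do not block it. Thus $r_{t+1}\le\beta r_t+3h\le3h(t+1)\beta^{t+1}$, and the claim follows by induction. ∎

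## 4 Degree and Path-Length Bounds

**Theorem 1.** *There are constants $c_*,C_*>0$, depending only on $d,K,f$, such that the following hold whp with $\zeta_\alpha=c_*\alpha^d/\ln(4\beta)$.*

1. *Every out-degree of $G_\infty$ lies in $[\zeta_\alpha\ell,\;C_*\alpha^d\ell]$. Greedy search on $G_\infty$ takes $\Theta(\ell)$ steps between a random pair.*
2. *If $R\le\tau\zeta_\alpha\ell$ for a fixed $\tau\in(0,1]$, then every path in $G_R$ between a random pair has at least $n^{(1-\tau/2)/d-o(1)}$ edges.*

*Proof.* **Upper bounds.** A union bound shows that whp all distances lie in $[n^{-2/d},Cn^{1/d}]$. They therefore occupy $J=O(\ell)$ dyadic ranges. The upper bounds follow from (2) and Lemma 2(1).

**Lower bound on the degree.** Put $D=\frac12\operatorname{diam}K_n$, and let $4\alpha h\le t\le\frac12\min(\rho(v),D)$. Choose $x_0\in K_n$ with $|x_0-v|=3t/2$.

Each point of $B(x_0,t/4)\cap K_n$ is within $h$ of a data point $x$ with $t\le|x-v|\le2t$. This $x$ is within $2t/\alpha$ of an out-neighbor $y$ with $t/\beta\le|y-v|\le2t$. So balls of radius $3t/\alpha$ around such neighbors cover $B(x_0,t/4)\cap K_n$. By (3), there are at least $c_1\alpha^d$ of them, where $c_1=c_1(d,K)$.

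For $t=4\alpha h(4\beta)^i$, the ranges $[t/\beta,2t]$ are disjoint. With $c_*=c_1/(2d)$, we obtain
$$|N_{\rm out}(v)|\ge2d\,\zeta_\alpha\ln\frac{\min(\rho(v),D)}h-C.\tag{4}$$
Taking $\rho(v)=\infty$ gives the lower bound on the degree.

**Truncated paths.** If $R\le\tau\zeta_\alpha\ell$, then (4) gives $\rho(v)\le Chn^{\tau/(2d)}$ for every $v$. A random pair is whp at distance at least $n^{1/d}/\ell$, which proves part 2.

**Untruncated paths.** Let $s=u_0,\dots,u_k=q$ be a greedy path, and put $D_i=|u_i-q|$. Lemma 2(1) gives $D_i/\beta\le|u_{i+1}-u_i|\le2D_i$. By (2), the vertex $u_i$ and the integer $\lfloor\log_2D_i\rfloor$ leave at most $C$ choices for $u_{i+1}$.

These integers form a nonincreasing sequence with at most $J$ possible values. Hence at most $\binom{J+k}{k}C^k$ queries are reached from $s$ in exactly $k$ steps. For small $c$, the sum over $k\le c\ell$ is at most $\sqrt n$. ∎

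## 5 The Navigability Threshold

**A preview of the main result.** A vertex is stuck for some query with probability about $e^{-dR^2/(2\kappa)}$. Lemma 3 shows that a stuck vertex must have a cluster around it. Lemma 4 constructs clusters of nearly the largest possible probability. Theorem 2 combines the two.

### 5.1 Stuck Vertices Are Crowded

**Lemma 3 (Crowding).** *Fix $\kappa_2>\kappa^+$. There are constants $\varepsilon\in(0,\frac12)$ and $C_1$ such that the following holds on $\mathcal G$, with $\gamma=\frac\varepsilon2e^{-R/\kappa_2}$. If $g(v,q)<\min(|v-q|/\beta,\gamma)$, then there are distinct $x_1,\dots,x_R\in P\setminus\{v\}$ with*
$$|x_j-v|\le C_1he^{-j/\kappa_2}\qquad(1\le j\le R).\tag{5}$$

*Proof.* Choose $\varepsilon$ so small that $\alpha'=\alpha\frac{1+\varepsilon}{1-\varepsilon}$ satisfies $\kappa(\alpha')\le\kappa_2$. Translate $v$ to $0$.

By Lemma 2, the reach satisfies $\rho<|q|$ and $\rho<8\beta h$. In particular, $v$ has $R$ out-neighbors. List them as $x_1,\dots,x_R$ by decreasing norm.

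The inequality $|y-q|\le|q|-\langle y,\hat q\rangle+|y|^2/(2|q|)$ shows that every out-neighbor $y$ satisfies
$$\langle y,\hat q\rangle<\gamma+\frac{|y|^2}{2|q|}.$$
If $e^{-R/\kappa_2}\le|y|\le\varepsilon\rho$, the right side is at most $\varepsilon|y|$. The map $y\mapsto y-\varepsilon|y|\hat q$ therefore sends all such neighbors into one open half-space. It changes norms and distances by factors in $[1-\varepsilon,1+\varepsilon]$, so the images are $\alpha'$-separated.

By (2), only $O(1)$ neighbors have norm above $\varepsilon\rho$. Thus, if $|x_j|\ge e^{-R/\kappa_2}$, Lemma 1 gives $j\le\kappa_2\ln(\rho/|x_j|)+C$, which implies (5). If $|x_j|<e^{-R/\kappa_2}$, then (5) is immediate. ∎

Call $v$ *crowded* if points satisfying (5) exist. A union bound over their labels shows that a given sample point is crowded with probability at most
$$\prod_{j\le R}Ch^de^{-dj/\kappa_2}=\exp\Big(-\frac{dR^2}{2\kappa_2}+O(R\ln\ell)\Big).\tag{6}$$

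### 5.2 Constructing a Trap

**Lemma 4 (Cells).** *Fix $0<\kappa_1<\kappa$ and a unit vector $\mathbf e$. There are $\theta\in(0,\frac1{10\beta})$ and points $z_1,z_2,\dots$ of nonincreasing norm, with $ce^{-j/\kappa_1}\le|z_j|\le\frac14$, that have the following property. For every choice of $z_j'\in B(z_j,2\theta|z_j|)$, the points $z'_j$ are distinct, form an $\alpha$-separated set, and satisfy $\langle z_j',\mathbf e\rangle\ge2\theta|z_j'|$. The constants do not depend on $\mathbf e$.*

*Proof.* Choose $t$ with $\nu(t)\ge\kappa_1(t+\ln2\beta)$. Let $Y$ attain $\nu(t)$ in the half-space $\langle x,\mathbf e\rangle>0$. List $\bigcup_{i\ge1}\frac12(2\beta e^t)^{-i}Y$ by nonincreasing norm. The $j$-th point lies in copy $\lceil j/\nu(t)\rceil$, which gives the norm bounds.

Norms in different copies differ by a factor greater than $2\beta$. Within a copy, the requirements are finitely many strict, scale-invariant inequalities. So one small $\theta$ works for all copies. ∎

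We call the disjoint balls $B_j=B(z_j,\theta|z_j|)$ *cells*. They satisfy
$$\prod_{j\le R}\operatorname{Vol}(B_j)\ge\exp\Big(-\frac{dR^2}{2\kappa_1}-O(R)\Big).\tag{7}$$
If the unit vector in the direction of $v-q$ is within $\theta$ of $\mathbf e$, then projecting onto it gives
$$|v+x-q|\ge|v-q|+\theta|x|\qquad\text{for all }x\in B_j.\tag{8}$$

### 5.3 Main Navigability Bound

**Theorem 2.** *Fix $\delta\in(0,1)$.*

1. *If $R\ge(1+\delta)\sqrt{2\kappa^+\ell/d}$, then $G_R$ is whp navigable.*
2. *If $R\le(1-\delta)\sqrt{2\kappa\ell/d}$, then $G_R$ is whp not navigable.*
3. *Suppose that $R\ge2$, $1\le L\le\ell^{0.9}$ and $R(R+2L)\le(1-\delta)\,2\kappa\ell/d$. Then whp beam search of width $L$ fails on some pair $s,q\in P$.*

*Proof.* **Part 1.** Take $\kappa_2=(1+\delta)\kappa^+$. By (6), the expected number of crowded points is at most $n^{-\delta+o(1)}$. By Lemma 3, whp every gain is positive.

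**Part 2.** This follows from part 3 with $L=1$. The case $R=1$ is covered because $G_1\subseteq G_2$.

**Part 3.** Take $\kappa_1=(1-\delta/2)\kappa$, fix $\mathbf e$, and put $\chi=\theta|z_R|/(4L)$. Say that $B(o,1)$ is a *trap* if its data points are exactly the following:

- one *core point* in each ball $B(o+i\chi\mathbf e,\chi/10)$, for $1\le i\le L$;
- one *outer point* in each cell $o+B_j$, for $1\le j\le R$.

For a Poisson process of intensity $\lambda$, (7) shows that a unit ball inside $K_n$ is a trap with probability at least
$$\exp\Big(-\frac{dR(R+2L)}{2\kappa_1}-O(R+L\ln 2L)\Big)\ge n^{-1+\delta/2-o(1)}.$$
There are $cn$ disjoint unit balls at distance at least $n^{1/(2d)}$ from $\partial K_n$. The probability that none is a trap is at most $\exp(-n^{\delta/2-o(1)})$. Conditioning on exactly $n$ points multiplies this by at most $O(\sqrt n)$. So $P$ whp has such a trap, centered at some $o$.

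On $\mathcal G$, choose $q\in P$ within $h$ of $o-n^{1/(2d)}\mathbf e$. All core points lie within $\theta|z_R|/3$ of $o$. By (8), each of them is closer to $q$ than every outer point.

Relative to any core point, the outer points are $\alpha$-separated, by Lemma 4. By (1), no core point blocks them. They are also nearer than all points outside the trap. Hence the scan of a core point ends inside the trap. Since $R\ge2$, that scan accepts the one or two adjacent core points, which come first and do not block each other.

Start beam search at a core point. It prefers core points to outer points, and the core is connected. It therefore expands all $L$ core points and nothing else. These points then fill its list, so it stops without seeing $q$. ∎

## 6 The Recall Threshold

**A preview of the main result.** One search makes about $n^{1/d}$ moves, so the threshold should satisfy $dR^2/(2\kappa)=\ell/d$. Lemma 5 proves success above this value.

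Failure below it is harder to prove, because the search can pass a trap without entering it. It usually arrives from the side on which the cluster lies, and so meets an outer point first. We will show that, with probability $n^{-o(1)}$, the next vertex lies in a corner of the unblocked region. There the cluster can be hidden from the current vertex.

Throughout this section, $\delta\in(0,1)$ is fixed.

### 6.1 Success Above the Threshold

**Lemma 5.** *If $R\ge(1+\delta)\sqrt{2\kappa^+\ell}/d$, then greedy search succeeds whp on a random pair $(s,q)$.*

*Proof.* By Theorem 2(1), we may assume that $R=O(\sqrt\ell)$. Take $\kappa_2=(1+\delta)\kappa^+$ in Lemma 3. Whp $\mathcal G$ holds, $s$ is not crowded, and $B(q,1)$ contains at most $\ell$ data points. Assume these events.

A failing search visits a crowded vertex. Until it first does so, every move from outside $B(q,1)$ gains at least $\gamma$. The first such visit therefore occurs within
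$$T_1=\lceil\operatorname{diam}K_n/\gamma+\ell\rceil=n^{1/d+o(1)}$$
moves.

Define the *capped search* to make at most $T_1$ moves, with each vertex scanning only the candidates within distance $M$. By Lemma 2(3), it agrees with the true search for those moves. It remains to bound the probability that the capped search visits a crowded vertex $v\notin\{s,q\}$.

Discard $s$ and $q$ from the witnesses in (5) and renumber the others in order. This leaves $x_1,\dots,x_{R-2}$, still satisfying (5). Now delete $v,x_1,\dots,x_{R-2}$ from the dataset. All of them lie in $B(v,M)$, so the capped search is unchanged until it comes within $2M$ of $v$. Thus $v$ is within $2M$ of a vertex on the capped path of the reduced dataset.

For fixed labels of the deleted points, that path is independent of their positions. Summing over the at most $n^{R-1}$ choices of labels bounds the probability by
$$CT_1M^d\prod_{j\le R-2}Ch^de^{-dj/\kappa_2}\le n^{-\delta/d+o(1)}.\qquad∎$$

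### 6.2 Revealing the Data Along the Search

In Sections 6.2–6.4 we assume that $1\le R\le(1-\delta)\sqrt{2\kappa\ell}/d$.

Whp, $s$ is at distance at least $n^{1/d}/\ell$ from both $q$ and $\partial K_n$. Fix such $s$ and $q$, and put
$$T=\lfloor n^{(1-\delta/2)/d}\rfloor.$$
Let $s=u_0,u_1,\dots$ be the greedy path. Say that index $i$ is *reached* if $u_i$ exists and $\rho(u_j)\le M$ for all $j<i$. For reached $i\le T$ and large $n$, we have $B(u_i,M+1)\subset K_n$ and $|u_i-q|\ge n^{1/d}/(2\ell)$.

Let $\mathcal E$ be the event that $T$ is reached. On $\mathcal G$, success implies $\mathcal E$. We will show that $\Pr(\mathcal E)\to0$.

**Passing to a Poisson process.** The event $\mathcal E$ depends only on the points in $B(s,TM)$. This ball has $\lambda$-mass $V=o(n)$. Consider the $n-2$ sample points other than $s,q$, restricted to this ball. At a configuration of $k$ points, their law has density
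$$\frac{\Pr(\mathrm{Po}(n-V)=n-2-k)}{\Pr(\mathrm{Po}(n)=n-2)}\le C$$
relative to the Poisson law. We may therefore assume that $P\setminus\{s,q\}$ is a Poisson process of intensity $\lambda$.

**The filtration.** To expand $u_i$, grow a sphere around it and inspect only the locations that are not blocked by points already accepted. Stop at the $R$-th acceptance or at radius $M$. The inspected set is
$$E_i=\{x:|x-u_i|\le\min(\rho(u_i),M),\ \text{no point of }N_{\rm out}(u_i)\text{ blocks }x\text{ at }u_i\}.$$
We do this for each reached $i<T$. Let $\mathcal F_i$ be the information available just before $u_i$ is expanded, and set
$$A_i=\{s\}\cup\bigcup_{j<i}E_j,\qquad Z_i=P\cap A_i=\{s\}\cup\bigcup_{j<i}N_{\rm out}(u_j).$$
No point of $Z_i$ is closer to $q$ than $u_i$ is.

Between two acceptances, we look for the first point in a region determined by the past. The memoryless property of the Poisson process (see [15] for general stopping sets) gives two facts.

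- **(F1)** After each acceptance, given the past, the points other than $q$ outside the inspected set form a Poisson process of intensity $\lambda$.
- **(F2)** The $\lambda$-mass newly inspected while seeking one neighbor has conditional mean at most $1$. So the total inspected volume has mean at most $TR/a$.

**Definition 2 (Risky Index).** A reached index $i<T$ is *risky* if
$$\Pr(\text{the search is stuck at }u_i\text{ or at }u_{i+1}\mid\mathcal F_i)\ge p:=n^{-(1-3\delta/4)/d}.$$

The search gets stuck at most once. Summing over $i$ therefore gives
$$\mathbb E\,\#\{\text{risky indices}\}\le2/p=o(T).\tag{9}$$
We show next that a search that survives has almost only risky indices.

### 6.3 Small Caps

**Lemma 6.** *There is $c_0>0$ such that, if $R\le c_0\sqrt\ell$, the expected number of reached indices $i<T$ that are not risky is $o(T)$.*

*Proof.* Put $\eta=M^{-d}$. Call a reached index $i\ge2$ *generic* if $\operatorname{dist}(u_i,A_{i-1})>\alpha\eta$.

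We always have $u_i\notin A_{i-1}$, since $u_i$ is closer to $q$ than every point of $Z_{i-1}$. So if $i$ is not generic, then for some $j\le i-2$ the point $u_i$ lies outside $A_{j+1}$ and within $\alpha\eta$ of $\partial E_j$. This boundary is covered by $O(R)$ spheres of radius $O(M)$. By (F1), the expected number of nongeneric indices is $O(TRM^{d-1}\eta)=o(T)$.

Now let $i$ be generic, and write $w=u_i$ and $u=u_{i-1}$. Then $|w-u|>\alpha\eta$. Hence, at $u$, the point $w$ blocks every $x\in B(w,\eta)$ with $|x-u|>|w-u|$, and these locations have not been inspected. By genericity and separation, $w$ is the only revealed point in $B(w,\eta)$.

Since $d\ge2$, there is a unit vector $\mathbf e\perp u-w$ with $\langle\mathbf e,q-w\rangle\le0$. For $j\le R$, let $t_j=\eta(4\beta)^{-j}$ and consider the ball
$$B\big(w+t_j\mathbf e,\;t_j^2/(3M)\big).$$
It lies in $B(w,\eta)$. It is uninspected, because $\sqrt{|w-u|^2+t_j^2}>|w-u|+t_j^2/(3M)$. One half of it consists of points farther from $q$ than $w$, and this half has volume at least $M^{-C}$.

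Suppose that each of these half-balls contains exactly one point, and that $B(w,\eta)$ contains no other new point. The distances of these $R$ points from $w$ have consecutive ratios at least $2\beta$. They therefore form $N_{\rm out}(w)$, and the search is stuck at $w$.

By (F1), this has conditional probability at least $M^{-CR}=\exp(-O(R^2+R\ln\ell))$. For small $c_0$, that is at least $n^{-1/(4d)}\ge p$. ∎

### 6.4 Caps Near the Threshold

Now assume also that $R>c_0\sqrt\ell$. Set
$$r_-=\ell^{0.6/d},\qquad r_+=\ell^{0.9/d}.$$
Let $\mu_i$ be the sum of Lebesgue measure on $A_i$ and counting measure on $Z_i$. Call a reached index $i<T$ *clear* if
$$\int_{|x-u_i|\ge r_-}|x-u_i|^{-d}\,d\mu_i(x)\le\ell^{-0.05}\tag{10}$$
and
$$|Z_i\cap B(u_i,r_+)|\le\sqrt{\ln\ell}.\tag{11}$$

**Lemma 7 (Most Indices Are Clear).** *We have $\mathbb E\big[\mathbf 1_{\mathcal E\cap\mathcal G}\cdot\#\{i<T: i\text{ is not clear}\}\big]=o(T)$.*

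*Proof.* Call $i$ *long* if $\rho(u_i)\ge8\beta h$, and *short* otherwise.

**Short indices.** If $i$ is short, then by (2) the nearest neighbor of $u_i$ is within $Che^{-cR}\le1/\ell$. At most $TR+1$ points are revealed. By (F1), at the moment each is revealed, it has on average at most $C\ell^{-d}$ unrevealed points within distance $1/\ell$. Each such pair accounts for at most two short indices. So the expected number of short indices is $O(TR\ell^{-d})=o(T/R)$.

**Condition (10).** On $\mathcal E\cap\mathcal G$, Lemma 2(2) shows that the distances $|u_i-q|$ for long $i$ differ pairwise by at least $2h$. Since $d\ge2$, for every $x$ we have
$$\sum_{i\text{ long},\ |x-u_i|\ge r_-}|x-u_i|^{-d}\le2r_-^{-d}+2\sum_{j\ge1}(2hj)^{-d}\le C\ell^{-0.6}.$$
By (F2), the expected total mass of $\mu_T$ is $O(TR)=O(T\ell^{0.5})$. Hence the expected number of long indices that violate (10) is $O(T\ell^{-0.05})$.

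**Condition (11).** For large $n$ we have $r_+<h$, so the balls $B(u_i,r_+)$ for long $i$ are disjoint. Suppose that one of them contains $z\in N_{\rm out}(u_j)$, where $j<i$ is long. By Lemma 2(2), $|u_i-u_j|\ge\rho(u_j)/(4\beta)\ge2h$. Thus $|z-u_j|\ge\rho(u_j)/(8\beta)$. By (2), each long $j$ has only $O(1)$ such neighbors.

Each short $j$ contributes at most $R$ points. So the left sides of (11), summed over long $i$, have expected total $O(T)$. The expected number of violations is $O(T/\sqrt{\ln\ell})$. ∎

**Lemma 8 (Entering a Trap).** *For large $n$, every clear index is risky.*

*Proof.* Condition on $\mathcal F_i$, translate $u_i$ to $0$, and write $A=A_i$ and $Z=Z_i$.

**Step 1: suitable neighbor lists.** The interval $[r_-,r_+]$ contains $\Theta(\ln\ell)$ disjoint intervals of the form $[r/\beta,2r]$. By (11), we can choose one that contains no norm of a point of $Z$.

Let $Z^0=Z\cap B(0,r/\beta)$. Let $Y^0$ be the set that the origin accepts when it scans $Z^0\setminus\{0\}$, and put $k=R-|Y^0|\ge R/2$. By (1), $Y^0$ blocks nothing of norm greater than $r$.

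Take the cells of Lemma 4 with $\kappa_1=(1-\delta)\kappa$ and $\mathbf e=-\hat q$. Put $R_1=\lceil(1+\ell^{-0.01})R\rceil$. For a tuple $Y=(y_1,\dots,y_k)$ with $r<|y_1|<\dots<|y_k|$, define
$$U(Y)=\{x:|x|\le|y_k|,\ \text{no }y_t\text{ blocks }x\text{ at }0\}.$$
Fix a sufficiently large constant $C_2$. Call $Y$ *admissible* if the following hold.

- **(A1)** $Y$ is $\alpha$-separated, and $\operatorname{Vol}U(Y)\le C_2\ell^{0.9}$.
- **(A2)** $Y\cap A=\emptyset$ and $U(Y)\cap Z=Z^0$.
- **(A3)** $|\hat y_k-\hat q|\le1/(8\alpha^2)$.
- **(A4)** $B(y_k,1)\cap Z=\emptyset$, and at least $R$ of the cells $y_k+B_j$ with $j\le R_1$ have at least half their volume outside $A\cup U(Y)$.

**Step 2: admissible tuples have Lebesgue measure at least $e^{-CR}$.** We construct an auxiliary random tuple with density at most $e^{CR}$ that is admissible with probability at least $c$.

Let $\Lambda=\ell/\operatorname{Vol}(B_{R_1})$, so that $1\le\Lambda\le e^{CR}$. With $m$ as in (2), set $\Lambda_t=1$ for $t\le k-m$, and $\Lambda_t=\Lambda$ for the last $m$ values of $t$.

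Start at radius $|x_0|=r$. At stage $t$, take a fresh Poisson process of intensity $\Lambda_t$ on the points of norm greater than $|x_{t-1}|$ that are not blocked by $x_1,\dots,x_{t-1}$. Let $x_t$ be its point of least norm. Let $W_t$ be the part of that region with norm at most $|x_t|$.

The conditional density of $x_t$ is $\Lambda_te^{-\Lambda_t\operatorname{Vol}W_t}$. Consequently, for every Borel set $S$,
$$\Pr(x_t\in S)=\Lambda_t\,\mathbb E\operatorname{Vol}(W_t\cap S).\tag{12}$$

Independently choose $\sigma$ uniformly in $[1,2]$ and a uniformly random rotation $Q$. Set $y_t=\sigma Qx_t$. The density of $Y$ is at most $\Lambda^m$, and
$$U(Y)=\sigma Q\Big(B(0,r)\cup\bigcup_tW_t\Big).$$

Condition (A3) has probability at least a positive constant. We check that each of the other conditions has probability $1-o(1)$.

*Condition (A1).* Separation holds by construction. The volume bound follows from $r^d\le\ell^{0.9}$, from $\sum_t\mathbb E\operatorname{Vol}W_t\le R$, and from Markov's inequality.

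*Condition (A2).* Let $S_z=\{x:|z|/2\le|x|\le|z|\}$. For fixed $x$, the density of $\sigma Qx$ at $z$ is at most $C|z|^{-d}\mathbf 1\{x\in S_z\}$. For fixed $z$, the point $(\sigma Q)^{-1}z$ lies in $S_z$ and has density at most $C|z|^{-d}$. By (2), $S_z$ contains at most $m$ of the $x_t$. Therefore
$$\mathbb E|Y\cap A|\le Cm\int_{A\cap\{|z|>r\}}|z|^{-d}\,dz.$$
Each $z\in Z\setminus Z^0$ has $|z|>2r$. So (12) gives
$$\Pr(z\in U(Y))\le C|z|^{-d}\sum_t\mathbb E\operatorname{Vol}(W_t\cap S_z)\le Cm|z|^{-d}.$$
By (10), condition (A2) fails with probability $O(\ell^{-0.05})$.

*Condition (A4).* The density of $y_k$ is at most $C|z|^{-d}\mathbf 1\{|z|>r\}$, and $r-1\ge r_-$. By (10), $B(y_k,1)$ meets $Z$ with probability $O(\ell^{-0.05})$.

For the same reason, $\Pr(y_k+x\in A)=O(\ell^{-0.05})$ uniformly over $|x|\le1$. So $A$ covers more than a quarter of a given cell with probability $O(\ell^{-0.05})$. By Markov's inequality, whp this happens for at most $\ell^{-0.01}R$ cells.

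By (2), $|y_{k-m}|<|y_k|/2$. Hence the only parts of $U(Y)$ that can meet $B(y_k,1)$ are the last $m$ sets $\sigma QW_t$. Their expected total volume is at most $2^dm/\Lambda=O(\operatorname{Vol}(B_{R_1})/\ell)$. Whp they cover at most a quarter of each of the $R_1$ cells. This proves (A4) and completes Step 2.

**Step 3: the actual scan produces an admissible tuple.** Let $Y$ be admissible. The set $U(Y)$ contains $B(0,|y_1|)$ and every annulus $\beta|y_{t-1}|<|x|<|y_t|$. Its volume is $o(h^d)$. Hence $|y_1|\le h$ and $|y_t|\le\beta|y_{t-1}|+h$, which gives $|y_k|\le M$.

Suppose that the unrevealed data points in $U(Y)$ are exactly those of $Y$. By (A2), the scan first accepts $Y^0$ and then accepts $y_1,\dots,y_k$. Indeed, every data point of norm at most $|y_k|$ outside $Z^0\cup Y$ is blocked by some $y_t$. Thus $N_{\rm out}(0)=Y^0\cup Y$. In particular, at most one admissible tuple has this property.

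By (F1) and the multivariate Mecke formula [9, Theorem 4.4], the probability that some admissible tuple has it is
$$\int_{\text{admissible}}\prod_t\lambda(y_t)\,\exp\Big(-\int_{U(Y)\setminus A}\lambda\Big)\,dY\ \ge\ a^ke^{-bC_2\ell^{0.9}}e^{-CR}=n^{-o(1)}.$$
So, with conditional probability at least $n^{-o(1)}$, we have $N_{\rm out}(0)=Y^0\cup Y$ for an admissible $Y$. This last event is $\mathcal F_{i+1}$-measurable, and on it $A_{i+1}\subseteq A\cup U(Y)$.

**Step 4: the search moves to $w=y_k$.** Let $y$ be the origin or any other out-neighbor. Then $|y|\le|w|$ and $|w-y|>|w|/\alpha$, so
$$\langle w-y,w\rangle=\tfrac12\big(|w|^2-|y|^2+|w-y|^2\big)\ge\frac{|w|^2}{2\alpha^2}.$$
By (A3), $\langle w-y,\hat q\rangle\ge|w|/(4\alpha^2)$. Since $|q|/M\to\infty$,
$$|y-q|^2-|w-q|^2\ge\frac{|q||w|}{2\alpha^2}-|w|^2>0.$$
Hence $u_{i+1}=w$.

**Step 5: the search gets stuck at $w$.** By (A4) and separation, $w$ is the only revealed point in $B(w,1)$. Choose $R$ cells as in (A4). Suppose that the uninspected part of each contains exactly one point, and that $B(w,1)$ contains no other new point.

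By Lemma 4, these points form $N_{\rm out}(w)$. The direction of $w-q$ is within $o(1)$ of $\mathbf e$, so (8) shows that the search is stuck at $w$. By (F1) and (7), this event has probability, given $\mathcal F_{i+1}$, at least
$$\exp\Big(-\frac{dR_1^2}{2\kappa_1}-O(R)\Big)\ge n^{-(1-\delta)/d-o(1)}.$$
Its product with the probability in Step 3 exceeds $p$ for large $n$. ∎

### 6.5 Main Recall Bound

**Theorem 3.** *Fix $\delta\in(0,1)$. Under greedy search, the recall of $G_R$ converges in probability*

1. *to $1$, if $R\ge(1+\delta)\sqrt{2\kappa^+\ell}/d$;*
2. *to $0$, if $1\le R\le(1-\delta)\sqrt{2\kappa\ell}/d$.*

*Proof.* The recall lies in $[0,1]$, so it suffices to find the limit of its expectation. Part 1 is Lemma 5.

For part 2, work in the Poisson model. On $\mathcal E$, all indices $i<T$ are reached. Apply Lemma 6 if $R\le c_0\sqrt\ell$, and Lemmas 7 and 8 otherwise. In both cases, (9) gives
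$$T\Pr(\mathcal E\cap\mathcal G)\le\mathbb E\,\#\{\text{risky indices}\}+o(T)=o(T).$$
Hence $\Pr(\mathcal E)\to0$. By Section 6.2, the success probability in the original model also tends to $0$. ∎

## 7 Consequences for the Truncation Parameter

Suppose that $\kappa=\kappa^+$, and let $R_0=\sqrt{2\kappa\ln n}/d$. For fixed $\delta>0$, the theorems give four regimes, each holding whp.

| Cap $R$ | Behavior of greedy search |
|---|---|
| At most $(1-\delta)R_0$ | Fails on almost every pair |
| From $(1+\delta)R_0$ to $(1-\delta)\sqrt d\,R_0$ | Succeeds on almost every pair, but not on all |
| At least $(1+\delta)\sqrt d\,R_0$, and $o(\log n)$ | Always succeeds, but typically needs at least $n^{1/d-o(1)}$ steps |
| At least $C_*\alpha^d\ln n$ | Always succeeds, typically in $\Theta(\log n)$ steps |

The order $\log n$ recommended in [11] is therefore the right one for short paths. Correctness alone needs only its square root.

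In this model, however, the required cap grows with $\alpha$ for large $\alpha$, while the rule $R\propto\log n/\alpha^2$ shrinks it. The coefficient of $\sqrt{\ln n}$ in the navigability threshold is asymptotic to $\sqrt{\Delta_d}\,(2\alpha)^{d/2}$. For $\alpha\ge2$, the coefficient of $\ln n$ needed for short paths has order $\alpha^d$.

The calibration in [11, Algorithm 3] measures the average degree $\bar R$ at a test value $\alpha_1$, and returns $(\alpha_1/\alpha_2)^2\bar R$ for the target $\alpha_2$. Applied to the graphs studied here, it can fail in two ways.

- If $\alpha_1=1$, then $\bar R=O(1)$ by [1]. By Theorem 3, the recall tends to $0$ for every fixed $\alpha_2>1$.
- If $\alpha_1>1$ and $\alpha_2$ is sufficiently large, the returned cap is below $\zeta_{\alpha_2}\ln n$. By Theorem 1, typical paths are polynomially long.

These statements are asymptotic, and they do not contradict the experiments in [11]. Those experiments use high-dimensional data, search-generated candidates and reverse edges.

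The obstruction can also be avoided by changing the construction. Run the rule with $\alpha=1$ first, and spend only the remaining budget on relaxed edges. By [1], the resulting graph is navigable once $R$ exceeds a constant depending on $d$.

## 8 Related Work

**Analysis of pruned graphs.** Arya and Mount [1] introduced the SNG with $\alpha=1$, where it is navigable and has degree $2^{O(d)}$. Indyk and Xu [7] bound the untruncated degree for $\alpha>1$ by $O((4\alpha)^d\log\Delta)$, where $\Delta$ is the aspect ratio and $d$ is the doubling dimension. Inequality (2), Lemma 2(1) and the upper bounds in Theorem 1 are their arguments. Faghfoor Maghrebi, Eslami and Dayan [5] note the logarithmic consequence for uniform data. They also study how beam-search cost scales for exact and degree-capped constructions. The idea of following the pruning process through a filtration comes from [11]. Our filtration reveals only unblocked locations and runs along the whole search path.

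**Navigability on random data.** Diwan et al. [4], Waizer and Danieli [13] and Lu [10] prove degree lower bounds for arbitrary search graphs on random hypercube or spherical data. Avi and Musco [2] study a relaxed form of navigability. Bhamidi et al. [3] analyze hierarchical indexes on point processes. Our lower bounds concern one pruning rule, on data for which navigable graphs of constant degree exist.

**Greedy routing thresholds.** Wan et al. [14] determine the critical radius for greedy forwarding in planar random geometric graphs. There the obstruction is an empty region, whose probability is exponentially small in the mean degree. Here it is a cluster spanning many scales, whose probability is exponentially small in $R^2$.

## 9 Conclusions

For random data in fixed dimension $d\ge2$ and fixed $\alpha>1$, the truncated full-candidate SNG needs a cap of order $\sqrt{\log n}$ for correct greedy search, and of order $\log n$ for short paths. Outside a countable set of $\alpha$, one half-space packing density gives the exact leading constants for both navigability and recall.

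Three questions remain open. We do not know whether $\kappa=\kappa^+$ for every $\alpha$. Our beam-search lower bound concerns the worst pair, and we prove failure on almost every pair only for width one. Finally, we have not analyzed search-generated candidates or reverse edges.

## References

1. S. Arya and D. M. Mount. Approximate nearest neighbor queries in fixed dimensions. SODA, 1993.
2. P. Avi and C. Musco. Almost navigable graphs. arXiv:2607.14564, 2026.
3. S. Bhamidi, S. Dhara, L. Schroeder and C. Stegehuis. The geometry of hierarchical navigation: Accuracy and query cost for point process input. arXiv:2610.12312, 2026.
4. H. Diwan, J. Gou, C. Musco, C. Musco and T. Suel. Navigable graphs for high-dimensional nearest neighbor search: Constructions and limits. NeurIPS, 2024.
5. S. Faghfoor Maghrebi, N. Eslami and N. Dayan. A power law in logarithm's clothing: On the scalability of graph-based vector search. arXiv:2609.02143, 2026.
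6. C. Fu, C. Xiang, C. Wang and D. Cai. Fast approximate nearest neighbor search with the navigating spreading-out graph. PVLDB 12(5), 2019.
7. P. Indyk and H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations. NeurIPS, 2023.
8. S. Jayaram Subramanya, Devvrit, R. Kadekodi, R. Krishnaswamy and H. V. Simhadri. DiskANN: Fast accurate billion-point nearest neighbor search on a single node. NeurIPS, 2019.
9. G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
10. K. Lu. Sharp limits of graph-based nearest neighbor search on the sphere. arXiv:2611.07603, 2026.
11. X. Ma, Z. Zhou, C. Zhou, Z. Shang, G. Li and Z. Ma. Sparse neighborhood graph-based approximate nearest neighbor search revisited: Theoretical analysis and optimization. arXiv:2509.15531, 2025.
12. Y. A. Malkov and D. A. Yashunin. Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs. IEEE TPAMI 42(4), 2020.
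13. T. Waizer and Y. Danieli. The price of almost navigability. arXiv:2609.02498, 2026.
14. P.-J. Wan, C.-W. Yi, F. Yao and X. Jia. Asymptotic critical transmission radius for greedy forward routing in wireless ad hoc networks. MobiHoc, 2006.
15. S. Zuyev. Stopping sets: Gamma-type results and hitting properties. Advances in Applied Probability 31(2), 1999.

## Appendix A. Proof of Lemma 1

**Existence and bounds.** By (2), $\nu$ is finite. It is nondecreasing, and scale invariance makes it subadditive. Fekete's lemma shows that $\kappa$ exists and equals $\inf_t\nu(t)/t$.

Take a set attaining $\nu(t)$ and scale it by successive powers of $\beta e^t$. Norms in different copies differ by a factor greater than $\beta$, so the union is $\alpha$-separated. Thus $\nu(k(t+\ln\beta))\ge k\nu(t)$ for every $k$. Letting $k\to\infty$ gives $\kappa\ge\nu(t)/(t+\ln\beta)>0$.

**Continuity.** An $\alpha$-separated set is also $\alpha'$-separated for every $\alpha'>\alpha$. So $\kappa$ is nondecreasing in $\alpha$. It therefore has right limits everywhere and at most countably many discontinuities.

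**Large $\alpha$.** As $\alpha\to\infty$, we have $\ln\beta\to0$, so $\kappa\sim\nu(1)$. Let $\Omega=H\cap\{1\le|x|<e\}$, and take a grid of cubes of small fixed side $\varepsilon$.

In a cube containing $x\in\Omega$, the required separation lies between $(1-C\varepsilon)|x|/\alpha$ and $(1+C\varepsilon)|x|/\alpha$. By the definition of $\Delta_d$, the largest $\alpha$-separated subset of this cube has size
$$(1+O(\varepsilon)+o(1))\,\frac{\Delta_d\,\varepsilon^d}{\omega_d\,(|x|/2\alpha)^d}.$$

Summing over the cubes that meet $\Omega$ bounds $\nu(1)$ from above. For a lower bound, use the cubes contained in $\Omega$, after removing a boundary layer of width $e/\alpha$ from each. Letting $\alpha\to\infty$ and then $\varepsilon\to0$ gives
$$\nu(1)\sim\frac{\Delta_d(2\alpha)^d}{\omega_d}\int_\Omega|x|^{-d}\,dx=\frac d2\,\Delta_d(2\alpha)^d.\qquad∎$$
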